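# On basing $\mathbf{ZK}\neq\mathbf{BPP}$ on random oracles and trapdoor permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao (CCC 2009) built an oracle relative to which PAC learning is hard and yet zero knowledge is trivial. His hard concepts are random functions hidden among exponentially more constant ones, and zero knowledge collapses because his world has no one-way functions. We ask what zero knowledge can do when *every* concept is a random function, so that one-way functions are plentiful. We answer this exactly, and then extend the collapse to public-key cryptography.

1. Random oracles: with probability 1, a problem has a computational zero-knowledge proof if and only if a polynomial-time oracle machine Karp-reduces it to *oracle-free* QBF. Zero-knowledge arguments correspond in the same way to SAT, and statistical zero knowledge to Statistical Difference. Hence these classes are non-trivial relative to a random oracle exactly when the unrelativized classes PSPACE, NP and SZK, respectively, are not contained in BPP.
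2. Trapdoor permutations: there is an oracle with exponentially secure trapdoor permutations relative to which every problem with a computational zero-knowledge proof or argument is in BPP. A collapse of this kind was known for statistical zero knowledge (Fischlin, CT-RSA 2002).

Both results rest on a variant of the value of an interactive proof. Zero knowledge forces it to be large on YES instances, and it is sharply concentrated over the choice of oracle.

## 1 Introduction

Zero knowledge, one-way functions and learning are linked by two relativizing implications. If $\mathbf{ZK}\ne\mathbf{BPP}$ then auxiliary-input one-way functions exist [OW93], and if these exist then circuits are hard to PAC learn [ABX08]. Xiao [Xia09] showed that this chain cannot be reversed by relativizing techniques. In his oracle a concept $\mathcal R_z$ is a random function for a $2^{-n/2}$ fraction of the indices $z$, and is zero otherwise. Hard concepts are so rare that a restricted form of $\mathbf{PSPACE}$ inverts every efficient function, and the triviality of zero knowledge follows from [OW93].

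Suppose instead that every $\mathcal R_z$ is random, so that $\mathcal R$ is a random oracle. Learning is now hard on average and one-way functions exist. The theorems used in [Xia09] to bound zero knowledge [OW93, Vad06, OV07] then give no bound, since each has the existence of one-way functions as one of its alternatives. Indeed, without an oracle, one-way functions do imply $\mathbf{ZK}\neq\mathbf{BPP}$ [GMW91]. That proof uses the code of the function, but a different protocol for a different problem might not need it. Which problems, then, have zero-knowledge protocols relative to $\mathcal R$? Can the hardness of the oracle ever become the hardness of such a problem?

We show that it cannot. After polynomially many queries, which the verifier can make alone, what remains to be proved is a statement that does not mention the oracle.

### 1.1 Our results

Following [OV07], we write $\mathbf{CZKP}$ and $\mathbf{CZKA}$ for the classes with computational zero-knowledge proofs and arguments. All classes consist of promise problems, and zero knowledge is required only for the honest verifier. As in [Xia09], distinguishers are non-uniform, and the simulator may query the oracle but not program it.

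The honest prover of a proof is unbounded, while that of an argument is, as usual, efficient given a witness. The definition in [Xia09] omits this last requirement, but it is needed once cryptography exists. Without it every language would have a zero-knowledge argument: the verifier sends $f(r)$ for a one-way permutation $f$ and demands $r$.

**Random oracles:** for an oracle-free problem $\Lambda$, let $\mathbf{Karp}^{\mathcal R}(\Lambda)$ be the class of problems that many-one reduce to $\Lambda$ in deterministic polynomial time with oracle $\mathcal R$. Let $\mathsf{SD}$ denote Statistical Difference.

**Theorem 1.1.** *With probability 1 over a random oracle $\mathcal R$,*
$$\mathbf{CZKP}^{\mathcal R}=\mathbf{Karp}^{\mathcal R}(\mathsf{QBF}),\qquad \mathbf{CZKA}^{\mathcal R}=\mathbf{Karp}^{\mathcal R}(\mathsf{SAT}),\qquad \mathbf{SZK}^{\mathcal R}=\mathbf{Karp}^{\mathcal R}(\mathsf{SD}).$$
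*The problems with constant-round computational zero-knowledge proofs are also exactly $\mathbf{Karp}^{\mathcal R}(\mathsf{SAT})$.*

The first class has the shape of Xiao's $\mathbf{PSPACE}^{\mathcal R}_*$: a polynomial-time machine selects part of the oracle, and a polynomial-space machine sees only that part. In [Xia09] such a class is a tool for inverting functions. Here, with single bits selected adaptively, it *equals* zero knowledge.

**Corollary 1.2.** *With probability 1 over $\mathcal R$:*

- $\mathbf{CZKP}^{\mathcal R}\ne\mathbf{BPP}^{\mathcal R}$ *if and only if* $\mathbf{PSPACE}\not\subseteq\mathbf{BPP}$;
- $\mathbf{CZKA}^{\mathcal R}\ne\mathbf{BPP}^{\mathcal R}$ *if and only if* $\mathbf{NP}\not\subseteq\mathbf{BPP}$;
- $\mathbf{SZK}^{\mathcal R}\ne\mathbf{BPP}^{\mathcal R}$ *if and only if* $\mathbf{SZK}\not\subseteq\mathbf{BPP}$.

By contrast, $\mathbf{NP}^{\mathcal R}\not\subseteq\mathbf{BPP}^{\mathcal R}$ holds unconditionally [BG81]. Theorem 1.1 also shows that $\mathbf{CZKP}^{\mathcal R}$ is closed under complement, and that relative to $\mathcal R$ every zero-knowledge argument can be replaced by a constant-round zero-knowledge proof.

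Earlier results exclude particular problems from zero knowledge. Rosulek [Ros12] rules out black-box protocols for membership in the range of a one-way function. Menda and Watrous [MW18] separate $\mathbf{UP}$ from quantum statistical zero knowledge by a random oracle. Chiesa, Guan and Yildiz [CGY26] rule out zero-knowledge, and even witness-hiding, arguments for general oracle-aided computations. To our knowledge, none of the three classes in Theorem 1.1 had been characterized.

**Trapdoor permutations:** our second theorem shows that the barrier of [Xia09] remains when hardness of learning is replaced by a far stronger assumption.

**Theorem 1.3.** *There is an oracle $\mathcal O$ relative to which trapdoor permutations secure against circuits of size $2^{n/5}$ exist, and $\mathbf{CZKP}^{\mathcal O}=\mathbf{CZKA}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$.*

In this world public-key encryption exists, and PAC learning is hard even with membership queries [HILL99, GGM86]. In particular, the true statement "one-way functions imply $\mathbf{ZK}\neq\mathbf{BPP}$" has no relativizing proof.

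The closest result is due to Fischlin [Fis02], whose oracle has one-way permutations and injective trapdoor functions while $\mathbf{SZK}=\mathbf P$. Bitansky, Degwekar and Vaikuntanathan [BDV17] rule out black-box constructions of hard $\mathbf{SZK}$ problems from many further primitives, including obfuscation. These results concern statistical zero knowledge, where one can attack a complete problem. No complete problem is known in general for the computational classes, and there the simulator's output may be statistically far from the real interaction.

### 1.2 Our techniques

**The common step:** we begin by learning the simulator's heavy queries, a standard idea [IR89] that is also used in [Xia09]. Zero knowledge implies that this captures the heavy queries of the *real* verifier too, since a missing one could be given to a distinguisher as advice.

One would like to resample the rest of the oracle and ask whether the verifier can be convinced. This fails: the resampled oracle may contain a witness that the real one lacks, and the protocol need not be zero knowledge there. We instead count only accepting runs that spread their queries, so that no unlearned position is read too often. We call the best such acceptance probability the *light value*. It is large on YES instances by zero knowledge, and small on NO instances by soundness. An optimal light strategy also supplies the weights needed in Talagrand's convex distance inequality. So the light value of the true oracle is close to its average over resampled oracles.

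**Proving Theorem 1.1:** we turn this average into an oracle-free problem in two steps. A verifier can enforce lightness by running many copies of the protocol and discarding those whose queries collide. The oracle of the resulting game is then replaced by a short public seed. For this last step we adapt the smoothing method that Bouland, Huang, Natarajan, Shalit and Tal [BHN+26] introduced to fool interactive proofs.

**Proving Theorem 1.3:** the average depends only on the input and the learned queries. An auxiliary oracle that is independent of the permutations can therefore report it, and such an oracle does not help to invert them.

## 2 Preliminaries

We write $n=|x|$ and use $\Delta$ for statistical distance. The size of a circuit is its number of wires. An instance of $\mathsf{SD}$ is a pair of oracle-free sampling circuits, with $\Delta\ge2/3$ on YES instances and $\Delta\le1/3$ on NO instances.

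**Zero knowledge:** a protocol for $\Pi=(\Pi_Y,\Pi_N)$ relative to an oracle consists of probabilistic polynomial-time oracle machines $V$ and $S$, a prover $P_x$ for each $x\in\Pi_Y$, and rational constants with $\varepsilon_c+\varepsilon_s+\varepsilon_z<1$. By padding, the number and lengths of messages depend only on $n$. The *view* of $V$ consists of its coins and the messages it receives. For every polynomial $q$ and all but finitely many $x$, we require:

- Completeness: if $x\in\Pi_Y$, then $V$ accepts $P_x$ with probability at least $1-\varepsilon_c$.
- Soundness: if $x\in\Pi_N$, then no admissible prover is accepted with probability above $\varepsilon_s$.
- Zero knowledge: if $x\in\Pi_Y$, then no oracle circuit of size $q(n)$ distinguishes the view from $S(x)$ with advantage above $\varepsilon_z$.

For $\mathbf{CZKP}$ all provers are admissible. For $\mathbf{CZKA}$ the admissible provers are the oracle circuits of size $q(n)$, and $P_x$ must be a randomized oracle circuit of size $p(n)$ for one fixed polynomial $p$. Allowing large errors strengthens our upper bounds. The protocols in our converse inclusions have negligible errors, so the theorems hold under either convention. For $\mathbf{SZK}$ we require a proof with negligible errors whose simulation is statistically close.

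**Theorem 2.1** ([SV03]; see [Xia09, Section 2] for relativization). *$\mathsf{SD}$ is $\mathbf{SZK}$-complete. If $\Pi\in\mathbf{SZK}^{\mathcal O}$, then a polynomial-time map sends $x$ to a pair of sampling circuits with $\mathcal O$ gates, with $\Delta\geq0.9$ on $\Pi_Y$ and $\Delta\le0.1$ on $\Pi_N$.*

**Oracles as tables of cells:** we treat two distributions on oracles together.

- In the *random oracle* $\mathcal R$, each string is a *cell*, and its value is an independent uniform bit.
- In the *trapdoor oracle* $\mathcal T$, we choose independent uniform permutations $G_n$ and $E_{pk}$ of $\{0,1\}^n$, for all $n$ and all $pk\in\{0,1\}^n$. The oracle evaluates $G_n(sk)$, $E_{pk}(u)$ and $D(sk,y)=E_{G_n(sk)}^{-1}(y)$. A cell is a pair (name of a permutation, point), and its value is the image of the point.

Let $\omega$ denote the assignment of values to cells. A *probe* asks for the value of a cell, or for the cell of some $E_{pk}$ that holds a given value. Either way it *reveals* that cell. An oracle query amounts to at most two probes. An oracle algorithm can list the cells and values that its query reveals: for $D(sk,y)$ it also asks for $G_n(sk)$. Algorithms may in addition query a fixed oracle $\mathcal K$ that does not depend on $\omega$. Such queries reveal no cells.

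For any one input we restrict to the finitely many cells of length up to a suitable polynomial. For a partial assignment $\rho$, let $\Omega_\rho$ be the set of its extensions, with the uniform distribution. It is a product of bits or, after relabelling values, a product of symmetric groups.

If $\omega'$ agrees with $\omega$ on all cells revealed in a run, then the run on $\omega'$ with the same coins is identical. Hence, if $\rho$ records all cells revealed by an algorithm, then conditioned on its coins and on $\rho$ the assignment is uniform in $\Omega_\rho$.

**Games:** a *game* $\Gamma$ is a randomized interactive verifier, given by circuits, that has fixed message lengths and may make probes. Its value $\mathrm{val}(\Gamma,\omega)$ is the largest acceptance probability of any prover when probes are answered by $\omega$.

**Concentration:** for a vector $\mu\ge0$ indexed by cells, let $d_\mu(\omega,\omega')=\sum_{i:\,\omega_i\ne\omega'_i}\mu_i$. We use the convex distance inequality, due to Talagrand for bits and single permutations and to McDiarmid for products of permutations.

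**Theorem 2.2** ([Tal95, McD02]; see [Sam17, Corollary 1.1]). *Let $A,B\subseteq\Omega_\rho$. Suppose that for each $\omega\in A$ there is $\mu\geq 0$ with $\|\mu\|_2^2\le\kappa$ and $d_\mu(\omega,\omega')\ge\varepsilon$ for all $\omega'\in B$. Then $\Pr[A]\Pr[B]\le e^{-\varepsilon^2/(16\kappa)}$.*

Call $\omega$ *$\kappa$-stable* for $f:\Omega_\rho\to[0,1]$ if there is $\mu\ge0$ with $\|\mu\|_2^2\le\kappa$ such that $f(\omega')\ge f(\omega)-d_\mu(\omega,\omega')$ for all $\omega'\in\Omega_\rho$. The following consequence is proved in Appendix A.

**Lemma 2.3.** *Let $0<\varepsilon\le1$ and $\delta=(2/\varepsilon)e^{-\varepsilon^2/(16\kappa)}$.*

*(a) The probability that $\omega$ is $\kappa$-stable and $f(\omega)\ge\mathbb Ef+2\varepsilon$ is at most $\delta$.*

*(b) If every point is $\kappa$-stable, then $\Pr[\,|f-\mathbb Ef|\ge2\varepsilon\,]\le2\delta$.*

## 3 Zero knowledge and light strategies

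This section applies to both $\mathcal R$ and $\mathcal T$, with any fixed $\mathcal K$.

**Definition 3.1.** Fix a game $\Gamma$, a partial assignment $\rho$ and $\omega\in\Omega_\rho$. A *play* is a pair $(P,W)$, where $P$ is a deterministic prover and $W$ is some set of verifier coin strings on which $P$ is accepted under $\omega$.

Given a distribution on plays, draw $(P,W)$ and independent coins $r$, and run the game. The run *counts* if $r\in W$. The distribution is *$\tau$-light* if every cell $i$ outside $\rho$ satisfies
$$\Pr[\text{the run counts and reveals } i]\le\tau .$$
The *light value* $\ell_\tau(\omega)$ is the maximum of $\Pr[\text{the run counts}]$ over $\tau$-light distributions. We write $\bar\ell_\tau(\Gamma,\rho)$ for its average over $\Omega_\rho$.

The maximum is attained because there are finitely many plays. Clearly $\ell_\tau(\omega)\le\mathrm{val}(\Gamma,\omega)$, and $\ell_\tau$ is non-decreasing in $\tau$.

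A *specification* lists clocked machines $V$ and $S$, the three errors, whether the protocol is a proof or an argument, and in the latter case $p$. There are countably many specifications. Fix one. Let $T=T(n)\ge1$ be a polynomial bounding the number of probes made by $V$, plus, for an argument, those made by a circuit of size $p(n)$. Set
$$\theta=\frac{1-\varepsilon_c-\varepsilon_z+\varepsilon_s}{2},\quad \varepsilon=\frac{1-\varepsilon_c-\varepsilon_z-\varepsilon_s}{20},\quad \kappa=\frac{\varepsilon^2}{64n},\quad k=\Big\lceil \frac T\kappa\Big\rceil,\quad \tau=\frac{\varepsilon}{kT}.$$
Thus $1-\varepsilon_c-\varepsilon_z=\theta+10\varepsilon$ and $\varepsilon_s=\theta-10\varepsilon$.

**Theorem 3.2.** *The specification determines polynomial-time constructible games $\Gamma_x$ with at most $T$ probes, and a probabilistic polynomial-time oracle algorithm $\mathsf{Sample}(x)$ that outputs a partial assignment $\rho$. It also determines events $\mathsf{Good}_x$, each of probability $1-O(e^{-4n})$ over the oracle and the coins of $\mathsf{Sample}$, with the following property.*

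*Suppose that, relative to some outcome of the oracle, the specification gives a protocol for $\Pi$. Then for all but finitely many $x$, whenever $\mathsf{Good}_x$ holds,*
$$x\in\Pi_Y\ \Rightarrow\ \bar\ell_\tau(\Gamma_x,\rho)\ge\theta+7\varepsilon,\qquad\qquad x\in\Pi_N\ \Rightarrow\ \bar\ell_{1/k}(\Gamma_x,\rho)\le\theta-7\varepsilon .$$
*For a proof, $\Gamma_x$ has as many messages as the protocol. For an argument it has one message.*

*Proof.* Let $\xi=\varepsilon\tau/(2T)$. The algorithm $\mathsf{Sample}(x)$ repeats the following $M=\lceil(4n+\ln(T/\xi))/\xi\rceil$ times: run $S(x)$, parse the output as a view, and replay $V(x)$ on that view with the true oracle. It outputs all cells revealed by $S$ or by the replays, with their values.

Call $\rho$ *complete* if it contains every cell that a single replay reveals with probability above $\xi$. There are at most $T/\xi$ such cells. So for every oracle, $\rho$ is complete except with probability $(T/\xi)e^{-\xi M}\le e^{-4n}$.

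We use two lemmas, proved below.

**Lemma 3.3** (Zero knowledge gives a light strategy). *There are games $\Gamma_x$ of the stated form such that, whenever the specification gives a protocol for $\Pi$ under $\omega$, the following holds for all but finitely many $x$. If $x\in\Pi_N$ then $\mathrm{val}(\Gamma_x,\omega)\le\varepsilon_s$. If $x\in\Pi_Y$ then $\ell_\tau(\omega)\ge1-\varepsilon_c-\varepsilon_z-\varepsilon$ for every complete $\rho$ that $\omega$ extends.*

**Lemma 3.4** (The light value is stable). *For every game with at most $T$ probes, every $\rho$ and every $t>0$, all points of $\Omega_\rho$ are $Tt$-stable for $\ell_t$.*

Let $\mathsf{Good}_x$ be the event that $\rho$ is complete and that $|\ell_t(\omega)-\bar\ell_t(\Gamma_x,\rho)|<2\varepsilon$ for both $t=\tau$ and $t=1/k$. In both cases $Tt\le\kappa$. Conditioned on the coins and on $\rho$, the assignment $\omega$ is uniform in $\Omega_\rho$. Lemmas 3.4 and 2.3(b) therefore bound the probability of failure by $e^{-4n}+(8/\varepsilon)e^{-4n}$. Under $\mathsf{Good}_x$, the two implications follow from Lemma 3.3. ∎

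The event $\mathsf{Good}_x$ does not refer to $\Pi$ or to the honest prover. This lets us handle all promise problems at once.

### 3.1 Zero knowledge gives a light strategy

*Proof of Lemma 3.3.* Let $x\in\Pi_Y$ and let $\rho$ be complete. Let $J$ be the set of cells outside $\rho$ that $V$ reveals with probability above $\tau/2$ when it interacts with $P_x$. Then $|J|\le2T/\tau$.

Consider the circuit that has $x$ and $J$ hardwired, replays $V$ on a given view, and accepts if a cell of $J$ is revealed. Its size is bounded by a polynomial that depends only on the specification. It accepts $S(x)$ with probability at most $\xi|J|\le\varepsilon$. For long enough $x$, it therefore accepts the real view with probability at most $\varepsilon+\varepsilon_z$.

Let $Q$ be the event that, in the real interaction, $V$ accepts and reveals no cell of $J$. For every cell $i$ outside $\rho$ we have
$$\Pr[Q]\ge1-\varepsilon_c-\varepsilon_z-\varepsilon,\qquad \Pr[Q\text{ and }V\text{ reveals }i]\le\tau/2. \tag{3.1}$$

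**Proofs.** Take $\Gamma_x$ to be $V(x)$. Soundness bounds its value on $\Pi_N$. On $\Pi_Y$, view $P_x$ as a distribution on deterministic provers, and pair each with the set of coins on which $Q$ holds. By (3.1) this distribution on plays is as required.

**Arguments.** In $\Gamma_x$ the prover sends a circuit $P$ of size $p(n)$ and a table of at most $2T/\tau$ cell–value pairs. The game runs $P$ against $V(x)$ with fresh coins for both, and accepts if $V$ does. The probes of $V$ are made as usual. Each probe of $P$ is answered from the first matching table entry, and is actually made only if there is none. The game makes at most $T$ probes.

Let $x\in\Pi_N$. We claim that $P$ together with its table can be implemented by an ordinary oracle circuit of fixed polynomial size. The only difficulty is a query $D(sk,y)$ for which the table supplies a possibly false value $pk$ of $G_m(sk)$, where $m=|sk|$. The game then inverts $E_{pk}$. To do the same, the circuit has $G_m^{-1}(pk)$ hardwired for each such $pk$ in the table. This trapdoor exists because $G_m$ is a permutation. Soundness now gives $\mathrm{val}(\Gamma_x,\omega)\le\varepsilon_s$ for long enough $x$.

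Let $x\in\Pi_Y$. The prover sends $P_x$ and the true values of all cells that $P_x$ reveals with probability above $\tau/2$. There are at most $2T/\tau$ of these. The emulated interaction is the real one, and each cell is probed on behalf of $P_x$ with probability at most $\tau/2$. Let a run count when $Q$ holds. By (3.1) this play is $\tau$-light and counts with the required probability. ∎

### 3.2 The light value is stable

*Proof of Lemma 3.4.* Fix $\omega$ and an optimal $t$-light distribution. For $i$ outside $\rho$, let $\mu_i$ be the probability that the run counts and reveals $i$. Let $\mu_i=0$ on $\rho$. Then $\mu_i\le t$ and $\sum_i\mu_i\le T$, so $\|\mu\|_2^2\le Tt$.

Given $\omega'\in\Omega_\rho$, replace each play $(P,W)$ by $(P,W')$, where $W'$ keeps those $r\in W$ whose run under $\omega$ reveals no cell on which $\omega$ and $\omega'$ differ. For $r\in W'$ the runs under $\omega$ and $\omega'$ are identical. So we obtain a $t$-light distribution on plays for $\omega'$. By a union bound, the probability of counting falls by at most $d_\mu(\omega,\omega')$. ∎

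## 4 Random oracles

In this section cells are bits and there is no auxiliary oracle.

**Theorem 1.1 (Restated).** *With probability 1, the classes $\mathbf{CZKP}^{\mathcal R}$, $\mathbf{CZKA}^{\mathcal R}$ and $\mathbf{SZK}^{\mathcal R}$ equal $\mathbf{Karp}^{\mathcal R}(\Lambda)$ for $\Lambda=\mathsf{QBF},\mathsf{SAT},\mathsf{SD}$ respectively. Constant-round proofs give the same class as arguments.*

We first derive the computational upper bounds from two lemmas. Statistical zero knowledge is treated in Section 4.3, and the converse inclusions in Section 4.4.

**Lemma 4.1** (Enforcing lightness). *Given a game $\Gamma$ with at most $T$ probes, a partial assignment $\rho$ and $1^k$, one can efficiently construct a game $\Gamma^*$ with the same number of messages that probes no cell of $\rho$. For all $\omega\in\Omega_\rho$ and $\tau>0$ it satisfies*
$$\ell_\tau(\omega)-kT\tau\ \le\ \mathrm{val}(\Gamma^*,\omega)\ \le\ \ell_{1/k}(\omega).$$

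**Lemma 4.2** (Removing the oracle). *Given a game $\Gamma$ and $0<\varepsilon<1$, one can construct in time $\mathrm{poly}(|\Gamma|,1/\varepsilon)$ an oracle-free game $\Gamma'$ with*
$$|\mathrm{val}(\Gamma')-\mathbb E_\omega\,\mathrm{val}(\Gamma,\omega)|\le\varepsilon .$$
*The verifier of $\Gamma'$ sends a uniform seed and then runs $\Gamma$, answering probes from the seed and private coins.*

*Proof of the computational upper bounds.* Fix a specification. On input $x$, run $\mathsf{Sample}(x)$ to get $\rho$. Apply Lemma 4.1 to $(\Gamma_x,\rho,1^k)$, and then Lemma 4.2 to the result. Since $kT\tau=\varepsilon$, the final oracle-free game satisfies
$$\bar\ell_\tau(\Gamma_x,\rho)-2\varepsilon\le\mathrm{val}(\Gamma')\le\bar\ell_{1/k}(\Gamma_x,\rho)+\varepsilon .$$
By Theorem 3.2, for long $x$ and under $\mathsf{Good}_x$, this value is at least $\theta+5\varepsilon$ on YES instances and at most $\theta-5\varepsilon$ on NO instances.

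The value of an oracle-free game is computable in polynomial space, so this gap problem Karp-reduces to $\mathsf{QBF}$. For an argument or a constant-round proof, $\Gamma'$ has constantly many messages, and the gap problem is in $\mathbf{AM}$ [GS86, BM88]. It then has a randomized Karp reduction to $\mathsf{SAT}$ with error $e^{-4n}$.

It remains to remove the coins. Let $h=\mathrm{poly}(n)$ bound the length of every cell that $\mathsf{Sample}(x)$ or $\Gamma_x$ can probe. Use $\mathcal R(0^{h+1}),\mathcal R(0^{h+2}),\dots$ as the coins. They are uniform and independent of those cells.

Say that $x$ *fails* if $\mathsf{Good}_x$ is false, or if the reduction to $\mathsf{SAT}$ errs on a game that satisfies the gap promise. Each $x$ fails with probability $O(e^{-4n})$, and $\sum_n2^ne^{-4n}<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many inputs fail. This holds simultaneously for the countably many specifications. For such an oracle, and any $\Pi$ with a protocol, the reduction is correct on all but finitely many inputs. We hardwire the answers for the rest. ∎

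### 4.1 Enforcing lightness

*Proof of Lemma 4.1.* The game $\Gamma^*$ runs $k$ copies of $\Gamma$ in parallel with independent coins, reading the cells of $\rho$ from $\rho$ itself. A copy is *clean* if it accepts and shares no revealed cell outside $\rho$ with any other copy. At the end $\Gamma^*$ picks a uniform $j\in[k]$ and accepts if copy $j$ is clean.

For the lower bound, use an optimal $\tau$-light distribution independently in each copy. Fix $j$ and the runs of all other copies, which reveal at most $kT$ cells outside $\rho$. Copy $j$ counts and reveals one of these with probability at most $kT\tau$. So it is clean with probability at least $\ell_\tau(\omega)-kT\tau$.

For the upper bound, fix an optimal deterministic prover for $\Gamma^*$ under $\omega$. Choose at random the index $j$ and the coins of the other copies. This defines a deterministic prover $P$ for $\Gamma$, which plays as copy $j$ and emulates the rest. Let $W$ be the set of coins that make copy $j$ clean. The run counts with probability $\mathrm{val}(\Gamma^*,\omega)$. Once the coins of all $k$ copies are fixed, at most one clean copy reveals any given cell outside $\rho$. Since $j$ is uniform and independent of those coins, the distribution is $1/k$-light. ∎

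### 4.2 Removing the oracle

Lemma 4.2 is a variant of the pseudorandom generator of [BHN+26], and we follow their plan: soften the oracle bits, smooth the maxima, and match second moments. We give a direct proof that keeps the verifier's coins private, as Section 4.3 requires.

*Proof of Lemma 4.2.* By caching answers, assume that no cell is probed twice. Let $s\ge1$ bound the number of probes, the number of messages, the number of bits sent by the prover, and the length of a cell. Let $I$ be the set of cells of length at most $s$. Set
$$\beta=\lceil4s/\varepsilon\rceil,\quad B=2\beta s^2,\quad\lambda=\lceil8s/\varepsilon\rceil,\quad \eta=1/\lceil60B^3\lambda^2/\varepsilon\rceil,\quad N=(\lambda/\eta)^2 .$$

Let $\phi(t)=1/(1+e^{-t})$. For $g\in\mathbb R^I$, let $\mathcal D_g$ be the product distribution in which cell $i$ is 1 with probability $\phi(g_i)$. Let $v(g)$ be the best acceptance probability when the assignment is drawn from $\mathcal D_g$ and the prover knows $g$ but *not* the assignment. Define
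$$g=\eta(Y_1+\dots+Y_N),\qquad \tilde g=\eta(Z_1+\dots+Z_N).$$
Here the $Y_j$ are independent and uniform in $\{\pm1\}^I$. We take $Z_j(i)=(-1)^{\langle a_j,i\rangle}$, where cells are encoded as distinct non-zero vectors in $\mathbb F_2^{s+1}$ and the seed $(a_1,\dots,a_N)$ is uniform. The coordinates of each $Z_j$ are uniform and pairwise independent.

The game $\Gamma'$ sends the seed, and answers a probe to $i$ with a private coin whose bias is within $\varepsilon/(4s)$ of $\phi(\tilde g_i)$. It is efficiently constructible, and
$$|\mathrm{val}(\Gamma')-\mathbb E\,v(\tilde g)|\le\varepsilon/4. \tag{4.1}$$

**Hiding the assignment from the prover.** We claim that
$$|\mathbb E\,v(g)-\mathbb E_\omega\,\mathrm{val}(\Gamma,\omega)|\le\varepsilon/4. \tag{4.2}$$
Draw $g$, and then draw $\omega,\omega'$ independently from $\mathcal D_g$. The coordinates of $g$ are independent and symmetric, so $\omega$ is uniform. Knowing the assignment can only help the prover, so $\mathbb E\,v(g)\le\mathbb E\,\mathrm{val}(\Gamma,\omega)$.

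In the other direction, conditioned on $\omega$ each cell of $\omega'$ differs from that of $\omega$ with probability
$$\gamma=2\,\mathbb E[\phi(g_i)(1-\phi(g_i))]=2\,\mathbb E\,\phi'(g_i).$$
The values of $g_i$ are spaced $2\eta$ apart, and each has probability at most $N^{-1/2}$. The function $\phi'$ is unimodal, with integral 1 and maximum $1/4$. Hence $\gamma\le2N^{-1/2}\big(\frac1{2\eta}+\frac14\big)\le2/\lambda$.

Against the hidden assignment $\omega'$, a prover who knows $g$ can sample $\omega$ itself and play optimally for $\omega$. The run under $\omega$ reveals at most $s$ cells, so it is reproduced under $\omega'$ except with probability $s\gamma\le\varepsilon/4$. This proves (4.2).

**Smoothing the value.** For a complete transcript $t$, let $w_t(g)$ be the probability that the verifier, fed the prover's messages in $t$, sends its own messages in $t$ and accepts. Summing over coins and probe answers expresses $w_t$ as a sum of terms $c\prod\phi(\pm g_i)$, each with $c>0$ and at most $s$ factors.

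A deterministic prover is accepted with probability $\sum_t w_t(g)$, where $t$ ranges over the transcripts consistent with it. Backward induction therefore computes $v(g)$ from these terms by a formula of depth at most $s+1\le 2s$, with sums at the verifier's moves and maxima at the prover's. Delete subformulas that are identically zero. If nothing remains then $v\equiv0$, and (4.3) below is trivial.

Replace each $\max_aw_a$ by $(\sum_aw_a^\beta)^{1/\beta}$, and call the result $F(g)$. An $L$-bit prover message costs a factor of at most $2^{L/\beta}$, so
$$v\le F\le2^{s/\beta}v\le v+\varepsilon/4.$$
In particular $F\le2$. By Lemma A.1, the third derivative of $F$ along any direction in $[-1,1]^I$ is at most $44B^3$ in absolute value.

**Matching moments.** Replace $Y_j$ by $Z_j$ for one $j$ at a time, and expand $F$ to second order around the sum of the other $N-1$ terms. The first two moments of $Y_j$ and $Z_j$ agree. So each replacement changes $\mathbb EF$ by at most $2\cdot44B^3\eta^3/6\le15B^3\eta^3$. The total change is at most $15B^3\lambda^2\eta\le\varepsilon/4$. Since $0\le F-v\le\varepsilon/4$, we obtain
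$$|\mathbb E\,v(g)-\mathbb E\,v(\tilde g)|\le\varepsilon/2. \tag{4.3}$$
Adding (4.1), (4.2) and (4.3) proves the lemma. ∎

### 4.3 Statistical zero knowledge

*Proof that $\mathbf{SZK}^{\mathcal R}\subseteq\mathbf{Karp}^{\mathcal R}(\mathsf{SD})$.* Fix one of the countably many polynomial-time maps $x\mapsto(X_0,X_1)$ that can arise in Theorem 2.1. Let $\Gamma$ be the game in which the verifier picks a uniform bit $b$, sends a sample of $X_b$, and accepts if the prover returns $b$. Its value is $f(\omega)=\frac12(1+\Delta(X_0^\omega,X_1^\omega))$. Let $T$ bound its number of probes, and put $\varepsilon=1/100$ and $\kappa=\varepsilon^2/(64n)$.

The probes of this verifier do not depend on the prover. Run it polynomially many times and record the revealed cells in $\rho$. As before, except with probability $e^{-4n}$, every cell $i$ outside $\rho$ is revealed under $\omega$ with probability $\mu_i\le\kappa/T$. In that case, taking $\mu=0$ on $\rho$, we have $\|\mu\|_2^2\le\kappa$.

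For every prover, the runs under $\omega$ and $\omega'\in\Omega_\rho$ coincide unless the former reveals a cell on which they differ. Hence $|f(\omega)-f(\omega')|\le d_\mu(\omega,\omega')$, and $\omega$ is $\kappa$-stable for both $f$ and $1-f$. By Lemma 2.3(a), except with total probability $O(e^{-4n})$, the value $f(\omega)$ is within $2\varepsilon$ of its average over $\Omega_\rho$.

Hardwire $\rho$ into $\Gamma$ and apply Lemma 4.2. The result is again a guessing game, now for two oracle-free circuits $X_0',X_1'$ that output the seed followed by a sample. Its value is within $3\varepsilon$ of $f(\omega)$. So $\Delta(X_0',X_1')$ is within $0.06$ of $\Delta(X_0^{\mathcal R},X_1^{\mathcal R})$, and $(X_0',X_1')$ is an instance of $\mathsf{SD}$ with the right answer. We take the coins from $\mathcal R$ and apply the Borel–Cantelli lemma as before. ∎

### 4.4 The converse inclusions

*Proof of the converse inclusions.* The prover, verifier and simulator can all compute the reduction, and we pad its output to length at least $n$. So it suffices to give protocols relative to $\mathcal R$ for the three oracle-free problems. The protocol for $\mathsf{SD}$ [SV03] is information-theoretic and remains valid.

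With probability 1 there are functions that are one-way against circuits with $\mathcal R$ gates (see e.g. [DGK17]). Hence there are statistically binding commitments that are hiding against such circuits [HILL99, Nao91]. The protocol of [GMW91] for $\mathsf{SAT}$ uses the commitment as a black box. Repeated in parallel, it is a constant-round honest-verifier zero-knowledge proof. Its prover is efficient given a satisfying assignment, so it is also an argument.

For $\mathsf{QBF}$ we need the theorem of [BGG+88] with black-box use of the commitment. Here is one way to obtain it, using the method of [IKOS07]. Take a public-coin proof for $\mathsf{QBF}$ with perfect completeness and soundness error $1/2$ [Sha92], and modify it as follows.

1. In place of each message, the prover commits to five XOR-shares of it.
2. At the end it emulates a perfectly correct, perfectly 2-private five-party protocol [BGW88] that evaluates the verifier's predicate on the shared messages. It commits to the five views.
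3. The verifier picks two parties, and their shares and views are opened. It checks that these are consistent and that both parties output 1.

If the committed messages are rejecting, then one of the ten pairs fails the check. The soundness error is thus at most $19/20$ plus a negligible term.

The simulator chooses the pair in advance, simulates its shares and views, and commits to zeros elsewhere. Once the challenges and committed values are fixed as advice, hiding shows that its output is indistinguishable from the real view. Sequential repetition makes the soundness error negligible. This completes the proof of Theorem 1.1. ∎

*Proof of Corollary 1.2.* Each of the three classes contains $\mathbf{BPP}^{\mathcal R}$. If $\Lambda\in\mathbf{BPP}$, then $\mathbf{Karp}^{\mathcal R}(\Lambda)\subseteq\mathbf{BPP}^{\mathcal R}$.

Conversely, suppose that $\Lambda\in\mathbf{BPP}^{\mathcal R}$ with positive probability. Then a single machine with error $0.1$ works for a set of oracles of positive measure. By the Lebesgue density theorem, we can fix finitely many oracle bits so that this set has conditional measure at least $0.9$. Sampling the other bits on demand decides $\Lambda$ with probability at least $0.81$, so $\Lambda\in\mathbf{BPP}$. ∎

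## 5 Trapdoor permutations

**Definition 5.1.** Let $\mathcal K$ accept the string $\langle\Gamma,\rho,\tau,\theta\rangle$ exactly when $\bar\ell_\tau(\Gamma,\rho)>\theta$. Here $\Gamma$ is a game over the cells of the trapdoor oracle, possibly with $\mathcal K$ gates, and $\rho$ is a consistent partial assignment. All other strings are rejected. Let $\mathcal O=(\mathcal T,\mathcal K)$.

Every $\mathcal K$ gate of $\Gamma$ has fewer inputs than the string has bits, so $\mathcal K$ is well defined by induction on length. It is defined by averaging over permutations, and does not depend on the ones chosen for $\mathcal T$. Theorem 1.3 follows from the next two lemmas.

**Lemma 5.2.** *With probability 1, $\mathbf{CZKP}^{\mathcal O}=\mathbf{CZKA}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$.*

**Lemma 5.3.** *With probability 1, for all large $n$, no circuit of size $2^{n/5}$ with $\mathcal O$ gates computes $E_{pk}^{-1}(y)$ from uniform $pk,y\in\{0,1\}^n$ with probability above $2^{-n/5}$.*

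### 5.1 Zero knowledge is trivial relative to $\mathcal O$

*Proof of Lemma 5.2.* Both classes contain $\mathbf{BPP}^{\mathcal O}$. For the other direction, fix a specification. On input $x$, run $\mathsf{Sample}(x)$ and return the answer of $\mathcal K$ on $\langle\Gamma_x,\rho,\tau,\theta\rangle$.

By Markov's inequality, the oracles for which $\mathsf{Good}_x$ fails on more than a third of the coins have measure $O(e^{-4n})$. This is summable over all $x$. So almost surely, for every specification, it happens for only finitely many $x$.

Fix such an oracle and a problem $\Pi$ with a protocol. Since $\bar\ell_\tau\le\bar\ell_{1/k}$, Theorem 3.2 shows that the algorithm is correct with probability at least $2/3$ on all but finitely many instances of $\Pi$. We hardwire the answers for the rest. ∎

### 5.2 Trapdoor permutations exist relative to $\mathcal O$

Random trapdoor permutations are known to be secure against circuits [GGKT05]. We include the standard moment argument to make clear that $\mathcal K$ does no harm.

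*Proof of Lemma 5.3.* Fix a circuit $C$ of size $s=\lfloor2^{n/5}\rfloor$, and let $\alpha(\mathcal T)$ be its success probability. Run $C$ on $m=s^2$ independent challenges, checking each output with a forward probe and sampling the permutations on demand. At most $u=m(2s+1)\le3s^3$ probes are made in total.

Condition on the earlier runs and consider the next challenge $(pk,y)$. With probability at least $1-2u/2^n$, no revealed cell of $G_n$ holds $pk$ and no revealed cell of $E_{pk}$ holds $y$. An inverse probe to $E_{pk}$ can occur only after a probe to $G_n$ has returned $pk$. So success then requires a fresh forward probe to $G_n$ that returns $pk$, or one to $E_{pk}$ that returns $y$. This has probability at most $u/(2^n-u)\le2u/2^n$ for large $n$.

It follows that $\mathbb E[\alpha^m]\le(4u/2^n)^m\le(12\cdot2^{-2n/5})^m$. By Markov's inequality, $\Pr[\alpha>2^{-n/5}]\le2^{-s^2}$ for large $n$. A union bound over the $2^{O(s\log s)}$ circuits and the Borel–Cantelli lemma finish the proof. ∎

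## 6 Open Questions

Section 3 applies to random permutations, but Lemma 4.2 uses independent cells. Does the exact characterization of Theorem 1.1 hold relative to $\mathcal T$ alone?

We used the fact that an algorithm can compute the cells that its own queries reveal. Ideal obfuscation does not appear to have this property. It would be interesting to know whether the separation of [BDV17] extends from statistical to computational zero-knowledge proofs.

Finally, the light value records which cells a run reveals, and this has no direct meaning for queries made in superposition. Is there an analogue of Corollary 1.2 for quantum verifiers?

## A Technical lemmas

*Proof of Lemma 2.3.* By Markov's inequality, $\Pr[f>\mathbb Ef+\varepsilon]\le1/(1+\varepsilon)$, so $\Pr[f\le\mathbb Ef+\varepsilon]\ge\varepsilon/2$. The same argument for $1-f$ gives $\Pr[f\ge\mathbb Ef-\varepsilon]\ge\varepsilon/2$.

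For (a), apply Theorem 2.2 with $A$ the event in question and $B=\{f\le\mathbb Ef+\varepsilon\}$. For (b), the upper tail follows from (a). For the lower tail, apply Theorem 2.2 with $A=\{f\ge\mathbb Ef-\varepsilon\}$ and $B=\{f\le\mathbb Ef-2\varepsilon\}$. ∎

**Lemma A.1.** *Let $d,\beta,s\ge1$ and $B\ge d\beta s$. Let $F(g)$ be computed by a formula of depth at most $d$. Suppose that its leaves have the form $c\prod\phi(\pm g_i)$, with $c>0$ and at most $s$ factors, and that its gates have the form $(\sum_aw_a^b)^{1/b}$ with $1\le b\le\beta$. Then along any line $g+tY$ with $Y\in[-1,1]^I$ we have $|F'''|\le22B^3F$.*

*Proof.* Let $u$ be the logarithm of the value of a node, as a function of $t$. The first three derivatives of $\ln\phi$ are at most 1 in absolute value. So at a leaf $|u'|,|u''|,|u'''|\le s$.

At a gate, $u=\frac1b\ln\sum_ae^{bu_a}$. Draw a child $a$ with probability proportional to $e^{bu_a}$. Differentiating gives
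$$u'=\mathbb E\,u_a',\qquad u''=\mathbb E\,u_a''+b\,\mathrm{Var}(u_a'),$$
$$u'''=\mathbb E\,u_a'''+3b\,\mathrm{Cov}(u_a',u_a'')+b^2\,\mathbb E(u_a'-u')^3 .$$
By induction on the depth, every node satisfies
$$|u'|\le s,\qquad |u''|\le s+d\beta s^2\le2Bs,\qquad |u'''|\le s+d\,(6\beta Bs^2+8\beta^2s^3)\le15B^2s .$$
At the root, $F'''=F\cdot(u'''+3u'u''+(u')^3)$. Since $s\le B$, this is at most $(15+6+1)B^3F$ in absolute value. ∎
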